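# The Query Complexity of Learning RUMs from Small Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Random Utility Model (RUM) describes a population of users by a distribution over the rankings of $n$ items. Offered a slate of items, a user picks the one ranked highest. Chierichetti, Giacchini, Kumar, Panconesi, and Tomkins proved that slates of size $\Theta(\sqrt n)$ are the smallest that approximately determine all the choice probabilities, and asked how efficiently these probabilities can be recovered.

We show that learning a RUM to error $\epsilon$ from slates of size at most $k$ takes $(1/\epsilon)^{\Theta(n/k)}$ queries and time, for every $k$ from the threshold $\Theta(\sqrt{n\ln(1/\epsilon)})$ up to $n^{2/3}/\ln^2 n$. The algorithm sees only sampled choices. The lower bound holds against adaptive, randomized algorithms that are told exact probabilities. It applies already to predicting one known slate, and it extends to $k$ linear in $n$. In particular, prediction with polynomially many queries requires slates of size $\Omega(n/\ln n)$, which settles an open problem of the same authors.

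## 1 Introduction

A platform that wants to understand its users can show them a few items at a time and record what they choose. From these experiments it hopes to infer what they would choose from any other set of items, including sets too large to display. The standard model for this task is the Random Utility Model (RUM). Each user has a ranking of the $n$ items, drawn from an unknown distribution, and selects the best item of the *slate* on offer. The law of the selected item is the *winning distribution* of the slate.

The platform spends two resources: the size $k$ of its slates and the number of its experiments. Chierichetti et al. [2024] settled how much of the first is needed. The winning distributions of the slates of size $O(\sqrt n)$ determine all the others up to a small constant error, and those of size $o(\sqrt n)$ do not.

The second resource remained poorly understood. Their learning algorithm makes $n^{O(k)}$ queries, so it gains nothing in query complexity from slates above the threshold. Their simulation algorithm, which predicts a single slate known in advance, runs in polynomial time once $k=\Omega(n/\ln n)$. They asked whether learning can be made faster, and whether simulation can stay polynomial with smaller slates.

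**Our contributions.** We answer both questions by determining the tradeoff between the two resources. For a sufficiently large constant $C$ and
$$C\sqrt{n\ln(1/\epsilon)}\le k\le n^{2/3}/\ln^2n,$$
the cost of learning an arbitrary RUM on all slates is
$$(1/\epsilon)^{\Theta(n/k)}$$
(Theorem 11). No logarithmic factor is lost in the exponent. The answer is the same for queries and for time, and for $\ell_\infty$-error and $\ell_1$-error. It is also the same whether a query returns one sampled choice (MAX-SAMPLE) or the exact winning distribution (MAX-DIST).

The lower bound (Theorem 7) holds up to $k=\Omega(n)$, and it concerns a single number: the probability that a given item wins the full slate. It matches the simulation algorithm of Chierichetti et al. up to polynomial factors and the constant in the exponent. Their slate size $n/\ln n$ therefore cannot be reduced by more than a constant factor, even with exact answers and unlimited computation.

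The upper bound (Theorem 5) shows that, in the range above, learning all $2^n-1$ slates costs only polynomially more than predicting one. For constant error, its running time falls from $2^{O(\sqrt n)}$ at the threshold to $2^{\widetilde O(n^{1/3})}$ at $k=n^{2/3}$. This requires adaptivity, since a non-adaptive learner needs $2^{\Omega(\sqrt n)}$ queries whatever its slate size (Observation 13). We do not determine the cost of adaptively learning all slates when $k$ is well above $n^{2/3}$.

**Overview of techniques.** Fix an item $s$, and let $Y$ be the random set of items ranked above it. Then $s$ wins a slate $T\ni s$ exactly when $Y\cap T=\varnothing$.

The algorithm builds a short list of sets $U$. Every $T$ lies in a listed $U$ such that $Y\cap U$ is almost always small when $s$ wins $T$. On this event, a polynomial of low degree in $|Y\cap T|$ decides whether $s$ wins. Elsewhere the polynomial is huge, and we suppress it with a filter that depends only on $U$. The filter accounts for the factor $(1/\epsilon)^{O(n/k)}$, and it is shared by all the slates assigned to $U$.

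For the lower bound, it is easy to find two RUMs that disagree on the full slate and *almost* agree on small slates. However, one exact answer can tell them apart. Hiding the difference under a random perturbation is delicate, because exact answers can be combined with enormous coefficients. For example, $2^b$ answers reveal the probability that $b$ given items all beat $s$, however small it is.

We prove that, on every linear combination of few answers, the difference between the two RUMs is exponentially small *relative to the average magnitude of that combination*. We then construct a single Gaussian perturbation, with heavy-tailed scales, that is large enough on all such combinations simultaneously.

**Related work.** Exact reconstruction of RUMs was studied by Chierichetti et al. [2018]. Every RUM has an approximate representation of polynomial size [Chierichetti et al., 2021], so description length is not the obstacle to approximate learning. The special case of multinomial logits can be learned with $O(n\log n)$ queries at constant error [Chierichetti et al., 2026].

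The threshold $\sqrt n$ comes from approximate inclusion–exclusion [Linial and Nisan, 1990, Kahn et al., 1996, Sherstov, 2008]. A recent preprint [arXiv:2612.23797] answers negatively the adaptive question of Linial and Nisan, in which intersections are queried in order to estimate a union. Our setting is different: the queries and the target are all intersections, and the restriction is on their size.

Tradeoffs between the degree and the weight of polynomials approximating AND, and the dual statements on approximate indistinguishability, appear in [Chandrasekaran et al., 2014, Bogdanov et al., 2019, Huang and Viola, 2022]. Lower bounds for MAX-SAMPLE follow from such statements by a hybrid argument. The new content of our lower bound is that it survives exact answers.

Our tree of sets follows the decomposition of submodular functions by Gupta et al. [2011]. It is also close to the heavy-coordinate argument of Diakonikolas et al. [2025], who agnostically learn disjunctions in time $2^{\widetilde O(n^{1/3})}$ from arbitrary statistical queries. Here the argument has to be carried out using only the winners of small slates. Damping a polynomial outside its range of accuracy is the idea behind the extension theorem of Sherstov [2018].

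The lower bound uses three further known ideas: an uncertainty argument in the style of Donoho and Stark [1989], scaling by reciprocal exponentials [Woodruff and Zhang, 2013], and the chain rule for adaptive Gaussian measurements (see, e.g., [Arias-Castro et al., 2013]).

**Organization.** Section 2 fixes the notation. Section 3 constructs the approximations that the algorithm of Section 4 uses. Section 5 contains the lower bounds and the resulting tight bounds. Three auxiliary lemmas are proved in Appendix A.

## 2 Background

Throughout, $n$ is sufficiently large, $\epsilon\in(0,1/4]$, and $\lambda=\ln(1/\epsilon)$. Hidden constants are absolute. For a measure $\mu$ and a function $p$ on a finite set, we write $\mu[p]=\sum_y\mu(y)p(y)$.

**Random utility models.** A RUM $R$ on $[n]$ is a distribution over the rankings of $[n]$. For a non-empty $T\subseteq[n]$ and $s\in T$, let $R_T(s)$ be the probability that $s$ is ranked first among the items of $T$. On query $T$, the MAX-DIST oracle returns $R_T$, and the MAX-SAMPLE oracle returns an independent draw from $R_T$. The first oracle can simulate the second.

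A *$k$-slate algorithm* queries only slates of size at most $k$. It may be adaptive and randomized, and we count its queries in the worst case. We consider two tasks, each to be solved with probability at least $2/3$ for every $R$.

- To *predict* $R_T(s)$, the algorithm receives $T$ and $s$ in advance, and must output $R_T(s)$ within $\epsilon$.
- To *learn* $R$ with $\ell_p$-error $\epsilon$, it must output a data structure that, without further queries, gives for every $T$ a vector $\hat R_T$ with $|\hat R_T-R_T|_p\le\epsilon$.

For sets $S$ and $y$, let $\chi_S(y)=\mathbf 1[y\cap S=\varnothing]$. If $Y_s$ is the random set of items ranked above $s$, then
$$R_{S\cup\{s\}}(s)=\mathrm E[\chi_S(Y_s)].\tag{1}$$

**Approximation of AND.** For $2^{-m}\le\Delta\le1/3$, the least degree of a polynomial that approximates $\mathrm{AND}_m$ within $\Delta$ is $\Theta(\sqrt{m\ln(1/\Delta)})$ [Buhrman et al., 1999]. We use two standard consequences. The first follows by symmetrization, or by exact interpolation when $M=O(\lambda)$. The second follows by linear programming duality [Bogdanov et al., 2016], with $\Delta=4\epsilon/3$.

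**Theorem 1** (Buhrman et al. [1999], Bogdanov et al. [2016]). *There is a constant $c_0\in(0,1]$ for which the following hold.*

*(i) For each integer $M\ge1$, there is a univariate polynomial $q_0$ of degree $O(\sqrt{M\lambda})$ with $q_0(0)=1$ and $|q_0(i)|\le\epsilon/4$ for all $i\in[M]$.*

*(ii) For each integer $m\ge2\lambda$, there are permutation-invariant distributions $\mu_0,\mu_1$ on the subsets of $[m]$ with $\mu_1(\varnothing)-\mu_0(\varnothing)>8\epsilon/3$. They give the same expectation to every polynomial of degree less than $c_0\sqrt{m\lambda}$ in the membership bits.*

## 3 Approximating the winning event

We first construct the filter. It is a function of $u=|Y_s\cap U|$ that is close to one for small $u$ and decays quickly for large $u$.

**Lemma 2.** *Let $j,r,t$ be positive integers, and let $m=n/(j^2r)$. There is an explicit polynomial $P:[0,1]\to[0,1]$ of degree at most $(2t+1)j$ such that $\varphi(u)=P\big((1-u/n)^r\big)$ satisfies:*

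*(i) $\varphi(u)\le(4m/u)^t$ for $0<u\le n$;*

*(ii) $1-\varphi(u')\le2^{-t}+\dfrac{48u'}{m}\,(1-\varphi(u))$ for $0\le u'\le u\le n$.*

*Proof.* Let $F_j$ be the Fejér polynomial, of degree $j-1$, defined by
$$F_j(\sin^2\vartheta)=\Big(\frac{\sin j\vartheta}{j\sin\vartheta}\Big)^2=1-\frac2{j^2}\sum_{a,b=1}^j\sin^2((a-b)\vartheta).$$
Since $|\sin a\vartheta|\le|a||\sin\vartheta|$ for integers $a$, for $v\in[0,1]$ we have
$$\max\{0,\,1-2j^2v\}\le F_j(v)\le\min\{1,\,1/(j^2v)\}.\tag{2}$$

The ratio $\sin j\vartheta/\sin\vartheta=\sum_{a=0}^{j-1}\cos((j-1-2a)\vartheta)$ is non-negative and non-increasing on $[0,\pi/j]$. For $\pi/j\le\vartheta\le\pi/2$ we have $\sin\vartheta\ge2/j$. Hence, if $v'\le v$, then $F_j(v')\ge F_j(v)$ or $F_j(v)\le1/4$.

Write $z=(1-u/n)^r$ and $B(u)=zF_j(1-z)$. We have $1-z\le ru/n$ and $z\le1/(1+ru/n)$. Therefore (2) gives
$$1-3u/m\le B(u)\le m/u.$$

Define $P(z)$ as the probability that a majority of $2t+1$ independent coins, each of bias $zF_j(1-z)$, come up heads. Since $\binom{2t+1}{t+1}\le4^t$, we have $\varphi\le(4B)^t$ and $1-\varphi\le(4(1-B))^t$. The first inequality proves (i). The second proves (ii) when $u'\le m/24$.

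Now suppose $u'>m/24$. Either $B(u')\ge B(u)$, in which case $\varphi(u')\ge\varphi(u)$, or $B(u)\le1/4$, in which case $\varphi(u)\le1/2$. In both cases $1-\varphi(u')\le2(1-\varphi(u))$, and (ii) follows. □

The next polynomial recognizes the winner among the items near the top of a ranking. Its errors are summable, which will give a guarantee in $\ell_1$.

**Lemma 3.** *For each integer $M\ge1$, there is a polynomial $q$ of degree $d\le M$, with $d=O(\sqrt{M\lambda})$, such that*
$$q(0)=1,\qquad\sum_{i=1}^M|q(i)|\le\epsilon/2,\qquad|q(i)|\le(11i/M)^d\quad\text{for }i\ge M.$$
*It can be computed in time $\mathrm{poly}(M,\lambda)$.*

Finally, expectations involving the filter can be estimated from small slates.

**Lemma 4.** *Let $P$ have degree at most $D\le n$ and satisfy $|P|\le1$ on $[0,1]$. Let $r,s\in[n]$ and $A,J,U\subseteq[n]$. The quantity*
$$\mathrm E\Big[\chi_A(Y_s)\cdot\mathbf 1[J\subseteq Y_s]\cdot P\big((1-|Y_s\cap U|/n)^r\big)\Big]$$
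*can be estimated within $\tau$, with probability $1-\delta$, using $2^{O(1+D+|J|)}\tau^{-2}\ln(2/\delta)$ queries to* MAX-SAMPLE. *Each slate has size at most $1+|A|+|J|+Dr$ and is generated in polynomial time.*

## 4 A learning algorithm

**Theorem 5** (Upper bound). *There is a constant $C$ such that, for $C\sqrt{n\lambda}\le k\le n$, a $k$-slate algorithm learns any RUM on $[n]$ with $\ell_1$-error $\epsilon$ from* MAX-SAMPLE *in time*
$$\exp\Big(O\big(\lambda n/k+n^{1/3}\ln^{2/3}(n/\epsilon)\ln n\big)\Big).$$
*The same bound holds for evaluating its output on a slate.*

### 4.1 Parameters

Let
$$\Lambda=\ln(n/\epsilon),\qquad m_0=n^{2/3}\Lambda^{1/3},\qquad\ell=n^{1/3}\Lambda^{2/3},\qquad\eta=\frac{\epsilon}{10n}.$$
The assumption on $k$ gives $\Lambda\le n$. Considering separately the cases $\lambda\ge\ln n$ and $\lambda<\ln n$, we obtain
$$\Lambda=O(\sqrt{m_0\lambda}),\qquad\sqrt{m_0\lambda}\le\ell=O(\sqrt{n\lambda}).\tag{3}$$

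Choose a large constant $C_1$, and then $C$ large in terms of $C_1$. Set
$$t=\lceil C_1\sqrt{m_0\lambda}\rceil,\qquad j=\Big\lceil\frac{12nt}{km_0}\Big\rceil,\qquad r=\Big\lceil\frac n{j^2m_0}\Big\rceil,\qquad m=\frac n{j^2r}.$$
We have $j^2m_0\le n$. This is clear if $j=1$. Otherwise $j\le24nt/(km_0)$, so $j^2m_0/n=O(n\lambda/k^2)$, which is at most one for large $C$. Consequently $r\le2n/(j^2m_0)$ and $m_0/2\le m\le m_0$.

Let $\varphi$ be the filter of Lemma 2. Its degree bound $D=(2t+1)j$ satisfies
$$D=O(\ell+\lambda n/k),\qquad Dr\le\frac{6nt}{jm_0}\le\frac k2.\tag{4}$$
Let $q$, of degree $d$, be given by Lemma 3 with $M=\lceil100m\rceil$. By (3), taking $C_1$ large ensures that $t\ge d$ and $2^{-t}\le\eta/4$.

### 4.2 A tree of sets

Fix an item $s$ and write $Y=Y_s$. For $A\subseteq U\subseteq[n]$, define
$$\rho(A,U)=\mathrm E\big[\chi_A(Y)\,(1-\varphi(|Y\cap U|))\big].$$
Let $\rho_i(A,U)$ be the same expectation with the additional factor $\mathbf 1[i\in Y]$. Put $\theta=m/(400n)$.

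We grow a tree whose nodes are pairs $(A,U)$, starting from the root $(\varnothing,[n])$. At each node we proceed as follows.

1. Use Lemma 4 to obtain estimates $\hat\rho$ and $\hat\rho_i$, for $i\in U$, each with accuracy $\theta\eta/10$.
2. If $\hat\rho\le2\eta$, declare the node a leaf.
3. Otherwise, call $i\in U$ *heavy* if $\hat\rho_i>\theta\hat\rho$. Create a child $(A\cup\{i\},U)$ for each heavy $i$. Create one more child $(A,U')$, where $U'$ is the set of items of $U$ that are not heavy.

Let $H=\lceil(2/\theta)\ln(1/\eta)\rceil=O(\ell)$. The algorithm aborts if a node at depth $H$ is not a leaf.

**Lemma 6.** *If all the estimates are accurate, the algorithm does not abort. Moreover, for each $T\subseteq[n]$, a walk down the tree finds a leaf $(A,U)$ with $A\subseteq T\subseteq U$ and $\rho(A,U)\le3\eta$.*

*Proof.* At an internal node we have $\rho>\eta$. Hence heavy items satisfy $\rho_i\ge\theta\rho/2$, and the other items of $U$ satisfy $\rho_i\le2\theta\rho$. For a heavy item $i$,
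$$\rho(A\cup\{i\},U)=\rho-\rho_i\le(1-\theta/2)\rho.$$
For the remaining child, apply Lemma 2(ii) with $u'=|Y\cap U'|$ and $u=|Y\cap U|$. This gives
$$\rho(A,U')\le2^{-t}+\frac{48}m\sum_{i\in U'}\rho_i\le\frac\eta4+\frac{96n\theta}m\rho\le\frac\rho2.$$
Thus a node at depth $H$ has $\rho\le(1-\theta/2)^H\le\eta$, and it is a leaf.

Given $T$, start at the root. If $T$ contains a heavy item, move to the child of that item. Otherwise move to $(A,U')$. Both moves preserve $A\subseteq T\subseteq U$, and at a leaf we have $\rho\le3\eta$. □

### 4.3 Reconstructing the winning distributions

*Proof of Theorem 5.* Build the tree of every item $s$. For each leaf $(A,U)$ and each $J\subseteq U$ with $|J|\le d$, store an estimate $\hat G_J$ of
$$G_J=\mathrm E\big[\mathbf 1[J\subseteq Y_s]\,\varphi(|Y_s\cap U|)\big]$$
with accuracy $\eta/(2n+1)^d$.

Write $q(i)=\sum_{a=0}^db_a\binom ia$. The coefficient $b_a$ is the $a$th forward difference of $q$ at zero, so $|b_a|\le2^a$. Given a slate $T$ and $s\in T$, find the leaf of Lemma 6 in the tree of $s$ and return
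$$\hat R_T(s)=\sum_{J\subseteq T,\ |J|\le d}b_{|J|}\,\hat G_J.$$

*Accuracy.* Suppose that all the estimates are accurate. Let $i_s=|Y_s\cap T|$ and $u_s=|Y_s\cap U|$, so that $i_s\le u_s$. The coefficients in the last sum have total magnitude at most $(2n+1)^d$. Hence $\hat R_T(s)$ is within $\eta$ of $\mathrm E[q(i_s)\varphi(u_s)]$.

We compare $q(i_s)\varphi(u_s)$ with $\mathbf 1[i_s=0]$, whose expectation is $R_T(s)$.

- If $i_s=0$, the error is $1-\varphi(u_s)$. Since $A\subseteq T$, this case contributes at most $\rho(A,U)\le3\eta$ in expectation.
- If $1\le i_s\le M$, the error is at most $|q(i_s)|$.
- If $i_s>M$, the error is at most $(11u_s/M)^t(4m/u_s)^t\le2^{-t}\le\eta$.

In any fixed ranking, the numbers $i_s$ for $s\in T$ are distinct. Therefore
$$|\hat R_T-R_T|_1\le5\eta n+\sum_{i=1}^M|q(i)|\le\epsilon,$$
simultaneously for all $T$.

*Cost.* Every run makes at most $n^{O(\ell)}$ estimates, each from fresh samples. Taking $\delta=n^{-O(\ell)}$ in Lemma 4 makes all of them accurate with probability at least $2/3$. The required accuracies are at least $n^{-O(\ell)}$, because $\Lambda\le\ell$ and $d=O(\ell)$. By (4), the total time is $\exp(O(\lambda n/k+\ell\ln n))$.

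Finally, each slate has size at most $1+H+d+k/2$. By (3), this is at most $k$ when $C$ is large. □

## 5 Lower bounds

**Theorem 7** (Lower bound). *There is a constant $c>0$ such that, for $\sqrt{n\lambda}\le k\le cn$, every $k$-slate algorithm that predicts $R_{[n]}(n)$ within $\epsilon$ makes at least $(1/\epsilon)^{cn/k}/n^2$ queries to* MAX-DIST.

For readability, we use $n$ ordinary items together with a special item $\star$. This affects only the constant $c$.

A distribution $\mu$ on the subsets of $[n]$ defines a RUM as follows. Draw $y\sim\mu$. Rank first the items of $y$ in increasing order, then $\star$, and then the remaining items in increasing order. Item $\star$ wins the full slate with probability $\mu(\varnothing)$.

Consider a slate with ordinary items $i_1<\dots<i_b$, and let $S_a=\{i_1,\dots,i_a\}$. With probability $\mu[\chi_{S_{a-1}}]-\mu[\chi_{S_a}]$, item $i_a$ is the first of these items to belong to $y$, and it wins. With the remaining probability $\mu[\chi_{S_b}]$, the winner is $\star$ if it is on offer, and $i_1$ otherwise. Thus a MAX-DIST query of size at most $k$ is answered by at most $k$ values $\mu[\chi_S]$ with $|S|\le k$.

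We now choose parameters, independently of Section 4. Let $a_0=(10^{-6}c_0/4)^2$, and set
$$m=\lfloor a_0\lambda n^2/k^2\rfloor,\qquad h=\lfloor c_0\sqrt{m\lambda}/2\rfloor,\qquad Q=\lfloor2^{h/10}\rfloor.$$
When $c$ is small, $n/k$ is large, and each floor loses at most a factor of two. We then have $h=\Omega(\lambda n/k)$ and
$$2\lambda\le m\le n/2,\qquad\max\{13,3\lambda\}\le h\le n,\qquad\gamma:=\frac{km}{nh}\le10^{-6}.\tag{5}$$

Let $\mu_0,\mu_1$ be as in Theorem 1(ii). To sample from $\bar\mu_b$, choose a uniform $m$-set $I\subseteq[n]$, and then draw $y\subseteq I$ from a copy of $\mu_b$. Both distributions are supported on $\mathcal Y=\{y\subseteq[n]:|y|\le m\}$, and
$$\bar\mu_1(\varnothing)-\bar\mu_0(\varnothing)>8\epsilon/3.\tag{6}$$

Call a function on $\mathcal Y$ *sparse* if it is a linear combination of at most $Q$ functions $\chi_S$ with $|S|\le k$. Its coefficients are unrestricted. Let $\mathrm E_w$ denote the expectation over a uniform $w$-subset of $[n]$, and define the norm
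$$\|p\|=\sum_{w=0}^m\mathrm E_w|p(y)|.$$

### 5.1 Sparse functions cannot separate the two distributions

We begin with an uncertainty principle: a polynomial with few monomials cannot be concentrated on small sets.

**Lemma 8.** *Let $h\ge13$, and let $f(x)=\sum_{A\subseteq x}c_A$ for $x\subseteq[h]$, where at most $2^{h/10}$ of the coefficients $c_A$ are non-zero. Then*
$$|f(\varnothing)|\le3^h\max_{|x|>h/4}|f(x)|.$$

*Proof.* Let $G$ be the maximum on the right. Möbius inversion gives
$$(-1)^{|A|}c_A=\sum_{x\subseteq A}(-1)^{|x|}f(x).$$
Let $u(A)$ be the part of this sum with $|x|\le h/4$. Then $u(\varnothing)=f(\varnothing)$, and $|u(A)|\le2^hG$ whenever $c_A=0$.

The function $u$ has degree at most $h/4$ in the membership bits of $A$. It therefore has at most $L=\sum_{i\le h/4}\binom hi\le2^{0.82h}$ non-zero Fourier coefficients. Let $u_{\max}=\max_A|u(A)|$. By Cauchy–Schwarz and Parseval,
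$$u_{\max}^2\le L\cdot2^{-h}\sum_Au(A)^2\le L\big(2^{-0.9h}u_{\max}^2+4^hG^2\big).$$
Since $L\,2^{-0.9h}\le1/2$, we get $u_{\max}^2\le2L\,4^hG^2\le9^hG^2$. □

**Lemma 9.** *Every sparse $p$ satisfies $|\bar\mu_1[p]-\bar\mu_0[p]|\le2^{-h}\|p\|$.*

*Proof.* Let $\mathcal S$ be the family of sets used by $p$. Call $I$ *bad* if $|I\cap S|\ge2h$ for some $S\in\mathcal S$. If $I$ is not bad, then $p$ restricted to the subsets of $I$ has degree less than $2h$, and its two conditional expectations coincide.

Under either distribution, $y$ is uniform given its size, and $I$ is a uniform $m$-superset of $y$ given $y$. In particular,
$$\Pr\big[\,|(I\setminus y)\cap S|\ge h\ \big|\ y\,\big]\le\binom kh(m/n)^h\le(e\gamma)^h.$$
If $I$ is bad, then $y$ or $I\setminus y$ meets some $S\in\mathcal S$ in at least $h$ items. Hence
$$|\bar\mu_1[p]-\bar\mu_0[p]|\le2\max_{w\le m}\sum_{S\in\mathcal S}\Big((e\gamma)^h\|p\|+\mathrm E_w\big[|p(y)|\,\mathbf 1[|y\cap S|\ge h]\big]\Big).\tag{7}$$

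We must show that $p$ is not concentrated on the rare event in the last term. Fix $S$ and $y$ with $|y\cap S|\ge h$, and choose $K\subseteq y\cap S$ of size $h$. For $x\subseteq K$ and any set $S'$,
$$\chi_{S'}(y\setminus x)=\chi_{S'}(y\setminus K)\cdot\mathbf 1[S'\cap K\subseteq x].$$
Thus Lemma 8 applies to $f(x)=p(y\setminus x)$, and it yields
$$|p(y)|\le3^h\sum_{h/4<j\le h}\ \sum_{x\subseteq y\cap S,\ |x|=j}|p(y\setminus x)|.$$

Sum this inequality over the relevant sets $y$ of size $w$, and divide by $\binom nw$. Each set of size $w-j$ occurs as $y\setminus x$ at most $\binom kj$ times. For $h/4<j\le w$,
$$\binom kj\frac{\binom n{w-j}}{\binom nw}\le\Big(\frac{ek}j\cdot\frac{2m}n\Big)^j\le(8e\gamma)^{h/4}.$$
It follows that
$$\mathrm E_w\big[|p(y)|\,\mathbf 1[|y\cap S|\ge h]\big]\le3^h(8e\gamma)^{h/4}\|p\|\le4^{-h}\|p\|.$$
The right side of (7) is therefore at most $4Q\cdot4^{-h}\|p\|\le2^{-h}\|p\|$. □

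### 5.2 Hiding the difference from exact queries

We will perturb the mass of each $y$ by an independent Gaussian of scale proportional to $\sigma_y$. The sum of the scales must be small, so that the target probability barely moves. Yet the fluctuation of every sparse function must be comparable to its norm. Evenly spread scales would fail, since the perturbations would average out. The next lemma, proved in Appendix A, provides suitable uneven scales.

**Lemma 10.** *There are positive numbers $(\sigma_y)_{y\in\mathcal Y}$ with $\sum_y\sigma_y\le10n^2$ such that every sparse $p$ satisfies*
$$\max_y\sigma_y|p(y)|\ge\frac{\|p\|}{8nQ}.$$

*Proof of Theorem 7.* Suppose that a predictor makes $N$ queries, where $1\le N<2^{h/10}/n^2$. Then $2^{h/10}>n^2$ and $Nk+1\le Q$.

Let $\kappa=\epsilon/(200n^3)$, and let $(g_y)_{y\in\mathcal Y}$ be independent standard Gaussians. For $b\in\{0,1\}$, define
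$$\nu_b(y)=\bar\mu_b(y)+\kappa\sigma_y(n+g_y).$$
With probability $1-o(1)$, all $|g_y|\le n$. The added term is then non-negative and has total mass at most $\epsilon/10$. In this case, normalizing $\nu_b$ gives a distribution, and hence a RUM, in which $\star$ wins the full slate with probability within $\epsilon/10$ of $\bar\mu_b(\varnothing)$. This RUM is chosen before the predictor runs.

We turn the predictor into a test for $b$. The test reads $\nu_b[\chi_\varnothing]$, which is the total mass. It then simulates the predictor, reading at most $Nk$ further values $\nu_b[\chi_S]$ with $|S|\le k$. It stops with an arbitrary answer if the simulation is undefined. Otherwise it compares the prediction with $(\bar\mu_0(\varnothing)+\bar\mu_1(\varnothing))/2$. By (6), the test is correct with probability at least $2/3-o(1)$ for each $b$.

We show that no such test exists. Define the vectors
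$$v_y=\frac{\bar\mu_1(y)-\bar\mu_0(y)}{\kappa\sigma_y},\qquad Z=g+bv,\qquad(\sigma p)_y=\sigma_y\,p(y).$$
Reading $\nu_b[\chi_S]$ is equivalent to reading $\langle Z,\sigma\chi_S\rangle$. By Lemmas 9 and 10, every sparse $p$ satisfies
$$|\langle v,\sigma p\rangle|\le\frac{2^{-h}\|p\|}\kappa\le\xi\,|\sigma p|_2,\qquad\text{where }\xi=\frac{8nQ\,2^{-h}}\kappa.$$
Thus the projection of $v$ onto the span of any $Q$ measurement vectors has length at most $\xi$. By (5) we have $1/\epsilon\le2^{h/2}$, so $\xi\le1600\,n^4\,2^{-0.4h}=o(1)$.

Fix the coins of the test. Orthonormalize its measurement vectors as they are chosen, skipping those in the span of earlier ones. This gives vectors $e_1,e_2,\dots$, each determined by the previous answers. Given those answers, $Z$ is a standard Gaussian shifted by $bv$ in the directions not yet measured. Hence $\langle Z,e_i\rangle$ has conditional law $\mathcal N(b\langle v,e_i\rangle,1)$.

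By the chain rule, the Kullback–Leibler divergence between the transcripts for $b=0$ and $b=1$ is
$$\frac12\,\mathrm E\sum_i\langle v,e_i\rangle^2\le\frac{\xi^2}2.$$
By Pinsker's inequality, their total variation distance is $o(1)$. This remains true after averaging over the coins, which contradicts the success probability of the test.

We conclude that $N\ge2^{h/10}/n^2$. Since $h=\Omega(\lambda n/k)$, the theorem follows. □

### 5.3 Tight bounds

**Theorem 11** (Main theorem). *There is a constant $C$ such that, for $C\sqrt{n\ln(1/\epsilon)}\le k\le n^{2/3}/\ln^2n$, both the query complexity and the time complexity of learning a RUM on $[n]$ with a $k$-slate algorithm are*
$$(1/\epsilon)^{\Theta(n/k)}.$$
*This holds for either oracle, and for error $\epsilon$ in either $\ell_1$ or $\ell_\infty$.*

*Proof.* In this range,
$$\lambda n/k\ge\lambda n^{1/3}\ln^2n=\Omega\big(n^{1/3}\ln(n/\epsilon)\ln n\big).$$
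The first term in the exponent of Theorem 5 therefore dominates. A learner is also a predictor, so Theorem 7 applies, and its factor $n^{-2}$ is absorbed in the exponent. □

For a single slate, the bounds match over a wider range. When $\epsilon\ge n^{-O(1)}$ and $k\ge C\sqrt{n\lambda}$, Corollary 10 of Chierichetti et al. [2024] predicts any given winning probability with $(1/\epsilon)^{O(n/k)}\mathrm{poly}(n)$ queries. Theorem 7 shows that this dependence on $n$, $k$, and $\epsilon$ is optimal.

**Corollary 12.** *For constant $\epsilon\le1/4$, the probability $R_{[n]}(n)$ can be predicted with $\mathrm{poly}(n)$ queries to slates of size at most $k$ if and only if $k=\Omega(n/\ln n)$. This holds for either oracle.*

*Proof.* Sufficiency is the result just quoted. For necessity, we may assume $k\le cn$. Apply Theorem 7 with slate size $\max\{k,\lceil\sqrt{n\lambda}\rceil\}$. □

### 5.4 Lower bound when the slates are chosen in advance

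The algorithm of Section 4 chooses its slates in response to earlier answers. Without this ability, large slates give almost no benefit, and the $n^{O(\sqrt{n\lambda})}$ bound of Chierichetti et al. [2024] is optimal up to a logarithmic factor in the exponent.

**Observation 13.** *For $\lambda\le n/5$, a non-adaptive algorithm that learns RUMs with $\ell_\infty$-error $\epsilon$ makes $2^{\Omega(\sqrt{n\lambda})}$ queries to* MAX-DIST*, even with slates of unrestricted size.*

*Proof.* Apply Theorem 1(ii) with $m=\lfloor n/2\rfloor$, and let $d=\lceil c_0\sqrt{m\lambda}\rceil$. Choose one uniform $m$-set $I\subseteq[n]$. For $b\in\{0,1\}$, consider the RUM defined by $y=([n]\setminus I)\cup y'$, where $y'\subseteq I$ is drawn from $\mu_b$. The two probabilities that $\star$ wins $I\cup\{\star\}$ differ by more than $2\epsilon$.

The two expectations of $\chi_S$ agree if $|S|<d$, and both vanish if $S\not\subseteq I$. A query can therefore separate the RUMs only if its first $d$ ordinary items all lie in $I$. For a slate chosen in advance, this has probability at most $2^{-d}$.

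Run the learner on both RUMs with the same coins. With probability at least $1/3$ it succeeds on both, and then some answer must differ. Hence it makes at least $2^d/3$ queries. □

## 6 Conclusions

Above the threshold at which small slates determine a RUM, the cost of extracting that information is $(1/\epsilon)^{\Theta(n/k)}$. For predicting one slate, this holds up to polynomial factors until $k$ is linear in $n$. For learning all slates, it holds up to $k=n^{2/3}/\ln^2n$. Exact answers change only the constant in the exponent.

Two questions remain. The first is how far beyond $n^{2/3}$ learning stays as cheap as prediction. The second is whether Theorem 7 holds for an oracle that reveals the exact distribution of the whole ranking of a slate. Our proof uses the fact that each answer consists of at most $k$ numbers.

## References

E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

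arXiv:2612.23797. A negative answer to Linial and Nisan's adaptive approximate inclusion-exclusion question and a sharp threshold for model pool selection. Preprint, 2026.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. In *RANDOM*, 2019.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

K. Chandrasekaran, J. Thaler, J. Ullman, and A. Wan. Faster private release of marginals on small databases. In *ITCS*, 2014.

F. Chierichetti, R. Kumar, and A. Tomkins. Discrete choice, permutations, and reconstruction. In *SODA*, 2018.

F. Chierichetti, R. Kumar, and A. Tomkins. Light RUMs. In *ICML*, 2021.

F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. In *NeurIPS*, 2024.

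F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. In *COLT*, 2025.

D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.

A. Gupta, M. Hardt, A. Roth, and J. Ullman. Privately releasing conjunctions and the statistical query barrier. In *STOC*, 2011.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.

X. Huang and E. Viola. Approximate degree, weight, and indistinguishability. *ACM ToCT*, 2022.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

A. A. Sherstov. Approximate inclusion-exclusion for arbitrary symmetric functions. In *CCC*, 2008.

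A. A. Sherstov. Algorithmic polynomials. In *STOC*, 2018.

D. P. Woodruff and Q. Zhang. Subspace embeddings and $\ell_p$-regression using exponential random variables. In *COLT*, 2013.

## A Missing proofs

### A.1 Proof of Lemma 3

Let $q(i)=q_0(i)\,F_b(i/M)^2$, where $q_0$ comes from Theorem 1(i) and $b=\lceil\sqrt M\rceil$. The degree is $O(\sqrt{M\lambda})$, and $q(0)=1$. By (2), $|q(i)|\le\epsilon/(4i^2)$ for $i\in[M]$, which gives the bound on the sum. If the degree exceeds $M$, use $\prod_{a=1}^M(1-i/a)$ instead. A polynomial with these properties can be found by linear programming.

For the growth bound, let $w=\lfloor M/d\rfloor\ge M/(2d)$. We have $|q|\le1$ at the points $0,w,\dots,dw$. For $i\ge M$, Lagrange interpolation gives
$$|q(i)|\le\sum_{a=0}^d\frac{i^d}{w^d\,a!\,(d-a)!}=\frac{(2i/w)^d}{d!}\le\Big(\frac{4ei}M\Big)^d\le\Big(\frac{11i}M\Big)^d.\qquad\square$$

### A.2 Proof of Lemma 4

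Write $P(z)=\sum_aP_az^a$ and $W=\sum_a|P_a|$. Lagrange interpolation at $0,1/D,\dots,1$ gives
$$W\le\sum_{a=0}^D\frac{2^DD^D}{a!\,(D-a)!}\le(4e)^D.$$

Choose $a$ with probability $|P_a|/W$, and choose a uniform subset $J'\subseteq J$. Draw $ar$ independent uniform items of $[n]$, and let $S$ be the set of those that lie in $U$. Query the slate $\{s\}\cup A\cup J'\cup S$, and record
$$\mathrm{sign}(P_a)\,(-1)^{|J'|}\,2^{|J|}\,W\cdot\mathbf 1[s\text{ wins}].$$

For fixed $y$ and $a$, we have
$$\mathrm E_S[\chi_S(y)]=(1-|y\cap U|/n)^{ar},\qquad\sum_{J'\subseteq J}(-1)^{|J'|}\chi_{J'}(y)=\mathbf 1[J\subseteq y].$$
By (1), the recorded value is therefore an unbiased estimate of the desired quantity. Its magnitude is at most $2^{|J|}W$, and Hoeffding's inequality completes the proof. □

### A.3 Proof of Lemma 10

Let $\beta_y=1/\binom n{|y|}$, so that $\|p\|=\sum_y\beta_y|p(y)|$ and $\sum_y\beta_y=m+1\le n$. Set $\sigma_y=\beta_y/X_y$, where the $X_y$ are independent exponential variables of mean one. We show that three events hold together with positive probability.

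First, let $x_0=2^{-n}/10$. With probability at least $9/10$, all $X_y\ge x_0$. On this event, every function $p$ satisfies
$$\max_y\sigma_y|p(y)|\le\|p\|/x_0.\tag{8}$$

Second, $\mathrm E\big[X_y^{-1}\mathbf 1[X_y\ge x_0]\big]\le1+\ln(1/x_0)\le n$. By Markov's inequality, with probability at least $9/10$,
$$\sum_y\sigma_y\mathbf 1[X_y\ge x_0]\le10n^2.$$

Third, for a fixed $p$ with $\|p\|=1$,
$$\Pr\Big[\max_y\sigma_y|p(y)|<\frac1{4nQ}\Big]=\prod_ye^{-4nQ\beta_y|p(y)|}=e^{-4nQ}.$$
The sparse functions form a union of at most $2^{nQ}$ subspaces, each of dimension at most $Q$. Let $\zeta=x_0/(8nQ)$. The unit sphere of each subspace has a $\zeta$-net, in the norm $\|\cdot\|$, of size at most $(3/\zeta)^Q$. Since $Q\le2^{n/10}$, these nets have at most
$$(240\cdot4^nnQ)^Q\le e^{3nQ}$$
points in total. With probability $1-o(1)$, every net point $p'$ therefore satisfies $\max_y\sigma_y|p'(y)|\ge1/(4nQ)$.

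Fix an outcome in all three events. The first two give $\sum_y\sigma_y\le10n^2$. For a sparse $p$ of norm one, take a net point $p'$ with $\|p-p'\|\le\zeta$ and apply (8) to $p-p'$. We obtain
$$\max_y\sigma_y|p(y)|\ge\frac1{4nQ}-\frac\zeta{x_0}=\frac1{8nQ}.\qquad\square$$
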